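# LEAST SQUARES B-SPLINE ESTIMATES OF THE REGRESSION FUNCTION WITHOUT TRUNCATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution-free consistency theorems for least squares splines concern a truncated version of the fit. We ask whether a suitable choice of knots can replace the truncation. The answer depends on the degree. In degree one, an explicit choice makes the untruncated estimator strongly consistent for every design and every square integrable response. This holds under general censorship, provided that the probability of being uncensored is known and positive. Ordinary quantile knots give consistency in probability when that probability is bounded away from zero. In every degree $M\ge2$, the $L_2$ error can tend to infinity almost surely for bounded, uncensored data. One distribution defeats all rules that choose the knots from the covariates and make both the number of knots and the largest cell count $o(n)$ at a prescribed rate.

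*Key words and phrases.* Least squares regression, B-splines, data-dependent knots, censored data, universal consistency.

## 1. Introduction

Stone [15] showed that a regression function can be estimated consistently with no assumption on the law of the covariate. For least squares estimators, this theory was developed by Lugosi and Zeger [12]. Splines with data-dependent knots were treated by Kohler [9] and Györfi et al. [6, Chapter 14]. Kohler, Máthé and Pintér [10] extended the method to right censoring, and Kebabi et al. [8] to twice censoring. Laroussi [11] studied a weighted B-spline estimator in a general censorship model, assuming that the response is bounded and that the probability of observing it is bounded away from zero.

In these works the fit is truncated, or its size is constrained. The reason is that a spline may be moderate at the observations and enormous between them. An example of Devroye, reported in [6, Chapter 10], shows that even a piecewise linear fit on a fixed partition can have infinite risk. Shamir [14] and Mourtada et al. [13] show that estimators with values in a fixed linear space admit no useful distribution-free risk bound in general, and [13] gives an optimal bound for the truncated fit. Results for the untruncated fit, such as those of Huang [7] and Belloni et al. [1], impose conditions on the design density or on the Gram matrix.

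The spline spaces of [9, 11] depend on the data, however. This suggests a question about the estimator (2.4) of [11]: *can the knots be placed so that it needs no truncation?*

In degree one they can. We move each quantile knot to the end of a short block of observations. The resulting estimator is strongly universally consistent, and the two boundedness assumptions of [11] are no longer needed (Theorem 3.1). Under a positive lower bound on the observation probability, ordinary quantile knots give universal consistency in probability (Theorem 3.3). In degree two or more, no rule that is based on the covariates and refines at a prescribed rate is universally consistent (Theorem 3.4). Multiple knots do not help, nor does any choice among several minimizers.

The closest results in approximation theory concern interpolation. Demko [4] found stable interpolation sites for arbitrary knots, and de Boor [2] bounded the norm of spline interpolation from below in terms of the sites and the knots. Here the sites are imposed and the knots are free. The proof of Theorem 3.3 adapts the leave-one-out method of Forster and Warmuth [5] and of [13].

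Section 2 describes the model and the estimator. Section 3 contains the results and their proofs. Section 4 applies them to the usual censoring schemes.

## 2. B-spline estimator

Let $M\ge1$ and $K\ge0$. Let $t_{-M}\le\dots\le t_{K+M}$ satisfy $t_j<t_{j+M+1}$. For $-M\le j\le K-1$, let $B_j$ be the right-continuous normalized B-spline of degree $M$ with knots $t_j,\dots,t_{j+M+1}$. The span of these functions on $\mathbb R$ is denoted by $S_{t,M}$. The choice $t_{-M}=t_0$, $t_{K+M}=t_K$ gives the splines on $[t_0,t_K)$, extended by zero. The *cells* are the open intervals $(-\infty,t_0),(t_0,t_1),\dots,(t_K,\infty)$.

We use three classical facts (see [3]).

- **(B1)** $B_j$ is nonnegative and vanishes outside $[t_j,t_{j+M+1})$. Also $\sum_jB_j\le1$, with equality on $[t_0,t_K)$.
- **(B2)** (Marsden's identity.) If $M\ge2$, then for $x\in[t_0,t_K)$,
$$(x-u)(v-x)=\sum_j\Big\{\frac1{M(M-1)}\sum_{1\le a\ne b\le M}(t_{j+a}-u)(v-t_{j+b})\Big\}B_j(x).$$
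- **(B3)** (Total positivity.) If $x_1<\dots<x_p$ and $j_1<\dots<j_p$, then $\det(B_{j_b}(x_a))\ge0$. The determinant is positive if and only if $B_{j_a}(x_a)>0$ for every $a$.

Let $X$ be a real covariate with law $\mu$, and let $\mathbf EY^2<\infty$. Put $r(x)=\mathbf E(Y\mid X=x)$ and $\varepsilon=Y-r(X)$. We observe $n$ independent copies of $(X,Z,\delta)$, where $Z=Y$ when $\delta=0$, and
$$\mathbf P(\delta=0\mid X,Y)=g(Y)>0\quad\text{a.s.}\tag{2.1}$$
As in [11], $g$ is known. The weight $W=1_{\{\delta=0\}}/g(Z)$, with $0/0=0$, satisfies $\mathbf E(W\mid X,Y)=1$. The estimator is
$$\tilde r_n\in\arg\min_{f\in S_{t,M}}\ \frac1n\sum_{i=1}^nW_i|f(X_i)-Z_i|^2.\tag{2.2}$$
When a knot rule is undefined for the sample at hand, we put $\tilde r_n=0$.

We write $\|\cdot\|$ for the norm of $L_2(\mu)$. For functions of $(x,y)$, put
$$\langle\phi,\psi\rangle_n=\frac1n\sum_iW_i\,\phi(X_i,Y_i)\psi(X_i,Y_i),$$
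with seminorm $\|\cdot\|_n$. If $\Pi$ is the corresponding projection onto $S_{t,M}$, then $\tilde r_n=\Pi r+\Pi\varepsilon$ at the uncensored observations. Let $\mu_n^W$ give mass $W_i/n$ to each $X_i$.

Throughout, $(m_n)$ is a sequence of positive integers with
$$m_n\ge\log n,\qquad m_n/n\to0.\tag{2.3}$$

**Anchored knots.** Order the observations by their covariates, breaking ties with independent uniform variables $\omega_i$. The *$m$-blocks* are the sets of observations of ranks $(l-1)m+1,\dots,lm$, for $1\le l\le n/m$.

1. Let $\hat m$ be the smallest integer $m\in[m_n,n/4]$ for which every $m$-block has total weight at least $m/2$. Without censoring, $\hat m=m_n$.
2. Group the $\hat m$-blocks four by four, and ignore the remainder. In each of the $p$ groups, select a block whose covariates have the smallest range. Call it the *anchor*.
3. If the anchor of group $j$ is its first or second block, let $\tau_j$ be the smallest covariate of the anchor. Otherwise let $\tau_j$ be the largest.

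Put $\tau_0=\min_iX_i-1$ and $\tau_{p+1}=\max_iX_i+1$. The knots $t_{-1}<\dots<t_{K+1}$ are the distinct values among $\tau_0,\dots,\tau_{p+1}$. All observations enter (2.2), including those ignored in step 2.

## 3. Results

### 3.1. Degree one with anchored knots

**Theorem 3.1.** *Assume (2.1) and (2.3). Let $M=1$ and use the anchored knots.*

*(a) For every law of $(X,Y)$ with $\mathbf EY^2<\infty$,*
$$\int|\tilde r_n-r|^2d\mu\longrightarrow0\quad a.s.$$

*(b) Suppose that $0\le Y\le1$, that $g\ge g_0>0$, and that $r:\mathbb R\to[0,1]$ has total variation at most $V$. If $32g_0^{-1}\log n\le m_n\le n/4$, then for every $\mu$,*
$$\mathbf E\int|\tilde r_n-r|^2d\mu\le\frac c{g_0}\Big(\frac1{m_n}+(1+V^2)\frac{m_n}n\Big),$$
*where $c$ is an absolute constant.*

We first study the error at the observations. Let $M=1$ with simple knots, and let $\phi$ be a function of finite total variation $V(\phi)$. Let $I\phi\in S_{t,1}$ interpolate $\phi$ at $t_0,\dots,t_K$. On a bounded cell, $|I\phi-\phi|$ is at most the variation of $\phi$ on the closure of that cell. On the two unbounded cells it is at most $2\|\phi\|_\infty$. Hence, for every finite measure $\lambda$,
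$$\int|I\phi-\phi|^2d\lambda\le\big(V(\phi)^2+8\|\phi\|_\infty^2\big)\max_{\text{cells }A}\lambda(A).\tag{3.1}$$

**Lemma 3.2.** *Let $M=1$. Let the knots be simple and depend on the data in any way. If $K/n\to0$ and $\max_{\text{cells }A}\mu_n^W(A)\to0$ a.s., then $\|\tilde r_n-r\|_n^2\to0$ a.s. and in mean.*

*Proof.* For a fixed square integrable $\phi$, the strong law gives $\|\phi\|_n^2\to\mathbf E\phi(X,Y)^2$ a.s. If $\phi$ is a function of $x$ of bounded variation, (3.1) therefore yields
$$\limsup_n\|\Pi r-r\|_n\le\limsup_n\|I\phi-r\|_n=\|\phi-r\|.$$
Such functions are dense in $L_2(\mu)$, so $\|\Pi r-r\|_n\to0$ a.s.

It remains to treat $\Pi\varepsilon$. Since $\Pi$ is a contraction, approximation in $L_2$ reduces the problem to a function $e$ of $(X,Y)$ with $|e|\le\beta$ and $\mathbf E(e\mid X)=0$. Let $\psi$ be the spline $\Pi e$ clipped to $[-\beta,\beta]$. Then $V(\psi)\le2\beta(K+2)$, and
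$$\|\Pi e\|_n^2=\|e\|_n^2-\|e-\Pi e\|_n^2\le\|e\|_n^2-\|e-\psi\|_n^2\le2\langle e,\psi\rangle_n.$$

The variable $We$ is integrable and $\mathbf E(We\mid X)=0$. Given $\gamma>0$, write $We=\xi+\xi'$, where $\xi$ is bounded by some constant $b$, $\mathbf E(\xi\mid X)=0$, and $\mathbf E|\xi'|\le\gamma$. Divide the ordered covariates into $\lceil n/s\rceil$ consecutive groups $G$ of size at most $s$. Replacing $\psi$ on each group by one of its values there gives
$$\langle e,\psi\rangle_n\le\frac\beta n\sum_i|\xi_i'|+\frac\beta n\sum_G\Big|\sum_{i\in G}\xi_i\Big|+\frac{2\beta bs(K+2)}n.$$
Given the covariates, the variables $|\sum_{i\in G}\xi_i|$ are independent, are bounded by $bs$, and have means at most $b\sqrt s$. By Hoeffding's inequality and the Borel–Cantelli lemma, the upper limit of the right side is at most $\beta(\gamma+b/\sqrt s)$ a.s. Let $s\to\infty$ and then $\gamma\to0$.

Convergence in mean follows because $\|\tilde r_n-r\|_n^2\le2\|Y\|_n^2+2\|r\|_n^2$, and these sample means are uniformly integrable. ∎

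*Proof of Theorem 3.1.* The main point is to bound the $L_2(\mu)$ norm of a spline by its empirical norm.

*Step 1: the anchors control the coefficients.* Let $f\in S_{t,1}$ and $a_j=f(\tau_j)$, so that $a_0=a_{p+1}=0$. Suppose that the anchor of group $j$ is its first or second block and has range $\ell$. The anchor and the next two blocks lie in $[\tau_j,\tau_{j+1}]$, so $\tau_{j+1}-\tau_j\ge3\ell$. At every covariate $x$ of the anchor we thus have
$$f(x)=(1-s)a_j+sa_{j+1}\quad\text{for some }s\in[0,\tfrac13].$$
This also holds if $\tau_j=\tau_{j+1}$. If the anchor is the third or fourth block, the same holds with $a_{j-1}$ in place of $a_{j+1}$.

Let $b_j$ be the minimum of $|f(X_i)|$ over the anchor. Then $|a_j|\le\frac32b_j+\frac12|a_{j'}|$ for some $j'\in\{j-1,j+1\}$. Each index occurs at most twice as $j'$. In Euclidean norm, therefore,
$$|a|\le\tfrac32|b|+\tfrac{\sqrt2}2|a|.$$
Each anchor has weight at least $\hat m/2$, so $|b|^2\le2n\|f\|_n^2/\hat m$. Since $18/(2-\sqrt2)^2<53$,
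$$\sum_jf(\tau_j)^2\le\frac{53n}{\hat m}\|f\|_n^2.\tag{3.2}$$
In particular, the minimizer in (2.2) is unique.

*Step 2: comparison of norms.* Let $F$ and $Q$ be the distribution and quantile functions of $X$. The variables $U_i=F(X_i-)+\omega_i\mu(\{X_i\})$ are independent and uniform. Almost surely $X_i=Q(U_i)$, and the $U_i$ induce the ordering of Section 2. With probability at least $1-n^{-7}$, the following holds for all integers $m\ge\log n$:
$$\text{a subinterval of $[0,1]$ containing at most $8m$ of the $U_i$ has length at most $64m/n$.}\tag{3.3}$$
Indeed, a longer interval contains an interval of the grid of mesh $32m/n$. By Chernoff's bound, a given grid interval contains at most $8m$ points with probability at most $e^{-9m}\le n^{-9}$. At most $n^2$ pairs of an integer $m$ and a grid interval need to be considered.

Let $u_j$ be the $U$-value of the observation defining $\tau_j$, and put $u_0=0$, $u_{p+1}=1$. Each interval $(u_j,u_{j+1})$ contains at most $8\hat m$ of the $U_i$. On it, $f(Q(u))^2\le a_j^2+a_{j+1}^2$. Thus (3.2) and (3.3) give
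$$\max_{\text{cells }A}\mu(A)\le\frac{64\hat m}n,\qquad \|f\|\le83\|f\|_n\quad\text{for all }f\in S_{t,1},\tag{3.4}$$
because $128\cdot53<83^2$.

*Step 3: proof of (a).* Since $\mathbf E(W_i\mid U_i)=1$, the Glivenko–Cantelli argument shows that
$$\kappa_n=\sup_{\text{intervals }A}\Big|\frac1n\sum_i(W_i-1)1_A(U_i)\Big|\longrightarrow0\quad\text{a.s.}$$
Every $m$-block has weight at least $m-n\kappa_n$. So, almost surely, $\hat m$ exists for all large $n$, and
$$\hat m\le\max(m_n,\lceil2n\kappa_n\rceil)=o(n).$$
Moreover $K\le n/m_n$, and $\mu_n^W(A)\le8\hat m/n+\kappa_n$ for every cell. Lemma 3.2 applies. By the Borel–Cantelli lemma, (3.4) holds a.s. for all large $n$. For $\phi$ of bounded variation we then have
$$\|\tilde r_n-r\|\le83\|\tilde r_n-I\phi\|_n+\|I\phi-r\|.\tag{3.5}$$
By Lemma 3.2 and (3.1), the upper limit of the right side is at most $84\|\phi-r\|$. This can be made arbitrarily small.

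*Step 4: proof of (b).* Given the $U_i$, the weights are independent, have mean one and lie in $[0,1/g_0]$. A given $m_n$-block thus has weight below $m_n/2$ with probability at most $e^{-g_0m_n/8}\le n^{-4}$. Let $\Omega$ be the event that $\hat m=m_n$ and (3.3) holds. Then $\mathbf P(\Omega^c)\le2n^{-3}$. By (3.2) we always have $\|\tilde r_n\|_\infty^2\le53n/g_0$, so $\Omega^c$ contributes $O(1/(g_0n^2))$ to the risk.

Let $B_j$ be the B-splines obtained with block size $m_n$. They depend only on the $U_i$. On $\Omega$, the Cauchy–Schwarz inequality and (3.2) give
$$\|\Pi\varepsilon\|_n^2\le\frac{53n}{m_n}\sum_j\langle\varepsilon,B_j\rangle_n^2.$$
Given the $U_i$, the variables $W_i\varepsilon_i$ are independent and centred, with variances at most $1/g_0$. By (B1), the right side has expectation at most $53/(g_0m_n)$. Finally,
$$\|\tilde r_n-Ir\|_n\le\|\Pi\varepsilon\|_n+\|r-Ir\|_n.$$
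Apply (3.5) with $\phi=r$. Then apply (3.1), using $\mu_n^W(A)\le8m_n/(g_0n)$ and $\mu(A)\le64m_n/n$. ∎

### 3.2. Degree one with quantile knots

Let $N$ be the number of uncensored observations. If $N>m_n$, choose ranks $1=i_0<\dots<i_K=N$, depending only on $n$ and $N$, with $m_n\le i_{j+1}-i_j\le2m_n$. The *quantile knots* are the distinct values among the uncensored covariates of these ranks. One outer knot is added on each side, at distance one. Between the extreme uncensored covariates, (2.2) is then the usual weighted linear regression spline.

**Theorem 3.3.** *Assume (2.1), (2.3) and $g\ge g_0>0$. Let $M=1$ and use the quantile knots. For every law with $\mathbf EY^2<\infty$, we have $\int|\tilde r_n-r|^2d\mu\to0$ in probability.*

*Proof.* Lemma 3.2 applies, since $\mu_n^W(A)\le2m_n/(g_0n)$ for every cell. Let $P_0$ be the law of an observation given $\delta=0$, and let $\nu$ be the law of its covariate. Since $g_0\mu\le\nu\le\mu/g_0$, it suffices to bound the error in $L_2(\nu)$. For the uncensored observations, define $U_i$ as in Step 2, with $\nu$ in place of $\mu$.

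Let $\mathbf E'$ denote expectation given $N$ and the observations of ranks $i_0,\dots,i_K$, including their $U$-values. This conditioning fixes the spline space. Put $A_j=(U_{(i_j)},U_{(i_{j+1})})$. The observations with $U_i\in A_j$, taken in random order, form an i.i.d. sample of size $n_j\ge m_n-1$ from $P_j=P_0(\cdot\mid U\in A_j)$. These samples are independent. Set
$$D_j=\int(\tilde r_n-r)^2dP_j,\qquad T_j=\sum_{U_i\in A_j}(\tilde r_n-r)^2(X_i).$$

Fix $j$. Add an independent observation $(X_*,Y_*)$ with law $P_j$ and weight $W_*=1/g(Y_*)$. Let $r^+$ be the new fit in the same space. The leverage of the new point is
$$h=\sup_{f\ne0}\frac{W_*f(X_*)^2}{\sum_iW_if(X_i)^2+W_*f(X_*)^2}.$$
For a linear spline, $|f|$ attains its maximum at one of $t_0,\dots,t_K$. These knots are observations of weight at least one. Hence $h\le W_*/(1+W_*)$, and so $1-h\ge g_0/2$.

Put $e=Y_*-\tilde r_n(X_*)$. The normal equations give
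$$(r^+-\tilde r_n)(X_*)=he,\qquad\sum_iW_i(r^+-\tilde r_n)^2(X_i)\le W_*he^2\le e^2/g_0.$$
The first identity can be rewritten as
$$(1-h)(\tilde r_n-r)(X_*)=(r^+-r)(X_*)-h\varepsilon_*.\tag{3.6}$$
The $n_j+1$ observations with law $P_j$ are exchangeable. Therefore
$$\begin{aligned}\mathbf E'(r^+-r)^2(X_*)&=\frac1{n_j}\mathbf E'\sum_{U_i\in A_j}(r^+-r)^2(X_i)\\&\le\frac2{n_j}\mathbf E'T_j+\frac4{g_0n_j}\Big(\mathbf E'D_j+\int\varepsilon^2dP_j\Big).\end{aligned}$$
Their leverages add up to at most two, because the corresponding block of the symmetric projection matrix has rank at most two and norm at most one. Hence $\mathbf E'h\le2/m_n$. For every $\beta>0$, it follows that
$$\mathbf E'h^2\varepsilon_*^2\le\frac{2\beta^2}{m_n}+\int_{|\varepsilon|>\beta}\varepsilon^2dP_j.$$

We have $\mathbf E'D_j<\infty$, since $\|\tilde r_n\|_\infty^2\le\sum_iW_iY_i^2$. For large $m_n$, we may thus square (3.6) and absorb the term in $\mathbf E'D_j$ on the left. This gives
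$$\mathbf E'D_j\le c(g_0)\Big(\frac{\mathbf E'T_j+\beta^2}{m_n}+\int_{|\varepsilon|>\beta}\varepsilon^2dP_j\Big).$$
Let $\Omega$ be the event that $N\ge g_0n/2$ and $\max_j|A_j|\le64m_n/N$. It is determined by the conditioning, and $\mathbf P(\Omega)\to1$ by (3.3). Summing over $j$ yields
$$\mathbf E\Big(1_\Omega\sum_j|A_j|D_j\Big)\le c'(g_0)\Big(\mathbf E\|\tilde r_n-r\|_n^2+\frac{\beta^2}{m_n}+\int_{|\varepsilon|>\beta}\varepsilon^2dP_0\Big).$$
Letting $n\to\infty$ and then $\beta\to\infty$ shows that the left side tends to zero.

The remaining set of $U$-values, $[0,U_{(1)})\cup(U_{(N)},1]$, has length $O_{\mathbf P}(1/n)$. Its contribution tends to zero in probability, because $r\in L_2(\nu)$ and
$$\|\tilde r_n\|_\infty^2\le2n\|\tilde r_n-r\|_n^2+2\max_ir(X_i)^2=o(n)\quad\text{a.s.}\qquad∎$$

### 3.3. Higher degrees

In this subsection there is no censoring. A knot rule is *design-based* if it depends only on $X_1,\dots,X_n$ and on randomization independent of the data. Given a deterministic sequence $\alpha_n\to0$, such a rule is *$(\alpha_n)$-regular* if, almost surely for all large $n$,
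$$K\le\alpha_nn\quad\text{and every cell contains at most $\alpha_nn$ covariates.}$$
Both rules above are regular, with $\alpha_n=\max(1/m_n,8m_n/n)$.

**Theorem 3.4.** *Let $M\ge2$ be fixed, and let $\tilde r_n$ be any measurable choice of minimizer in (2.2).*

*(a) For every $\alpha_n\to0$ there is a law $\mu$ on $[0,1]$ with the following property. If $Y$ is uniform on $[\frac14,\frac34]$ and independent of $X$, then for every $(\alpha_n)$-regular rule,*
$$\int|\tilde r_n-r|^2d\mu\longrightarrow\infty\quad a.s.$$

*(b) For every design-based rule with $K+M\le n/5$, regular or not,*
$$\liminf_{n\to\infty}\ \sup\ \mathbf E\int|\tilde r_n-r|^2d\mu\ge\frac1{256}.$$
*The supremum is over all laws with $X,Y\in[0,1]$ and $V(r)\le112M^2$.*

In degree one, the supremum over the same class of laws is $O(n^{-1/2})$. This follows from Theorem 3.1(b) with $m_n=\lceil\sqrt n\rceil$.

The difficulty in the proof is that extra knots can leave the fit undetermined in a gap of the data. We first locate points where it is determined. A *circuit* is a minimal set $C$ of indices such that the rows $(B_j(X_i))_j$, $i\in C$, are linearly dependent. Its *hull* is the smallest closed interval containing the $X_i$, $i\in C$.

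**Lemma 3.5.** *Let $E$ be a connected component of the union of the hulls of all circuits, and let $z\in E$. There is a vector $c$, depending only on $z$, the covariates and the knots, such that $c_i=0$ when $X_i\notin E$, and*
$$f(z)=\sum_ic_if(X_i)\quad\text{for all }f\in S_{t,M},\qquad\tilde r_n(z)=\sum_ic_iY_i\quad\text{for every minimizer.}$$

*Proof.* We first show that a spline $f$ vanishing at the points of a circuit $C$ vanishes on its hull. We may assume that the hull is not a single point. Then the points of $C$ are distinct, by minimality. The $2\times2$ case of (B3) gives
$$B_j(x)B_l(x')\ge B_l(x)B_j(x')\qquad(j<l,\ x<x').\tag{3.7}$$

For $C'\subseteq C$, let $\Gamma(C')$ be the set of $j$ such that $B_j(X_i)>0$ for some $i\in C'$. Proper subsets have independent rows, so they satisfy $|\Gamma(C')|\ge|C'|$. Suppose that also $|\Gamma(C)|\ge|C|$. Hall's marriage theorem then matches the points of $C$ with distinct B-splines that are positive at them. By (3.7), the matching can be rearranged to be increasing. By (B3), the rows of $C$ are then independent, a contradiction.

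Thus $|\Gamma(C)|\le|C|-1$, and $|C|-1$ is the rank of these rows. The B-splines indexed by $\Gamma(C)$ are therefore independent on $C$, and their coefficients in $f$ vanish.

Now suppose that $j\notin\Gamma(C)$ and $B_j(y)>0$ for some $y$ in the hull. Then $y$ is not a point of $C$, and $C$ has points on both sides of $y$. No $B_l$ is positive at two points $x<y<x'$ of $C$. Otherwise (3.7) would give $B_j(x)>0$ if $l>j$, and $B_j(x')>0$ if $l<j$. The rows on the two sides of $y$ thus have disjoint supports, which contradicts minimality. This proves that $f$ vanishes on the hull.

Let $A=\{i:X_i\in E\}$. By what was just proved, there is a vector $b$ supported on $A$ such that $f(z)=\sum_ib_if(X_i)$ for all $f\in S_{t,M}$. Regard $\Pi$ as the orthogonal projection of $\mathbb R^n$ onto the space of vectors $(f(X_i))_i$. Its kernel consists of the linear relations between the rows, and is spanned by relations supported on circuits. Every circuit is contained in $A$ or disjoint from it. Hence $\Pi$ commutes with the coordinate projection onto $A$. The vector $c=\Pi b$ has the required properties. ∎

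Let $J$ be a compact interval and let $0<\theta<1/3$. The *Cantor interval* of level zero is $J$. Each Cantor interval has two children, namely its two end subintervals of relative length $\theta$. Let $J_1,\dots,J_4$ be the intervals of level two, from left to right.

Let $\rho$ be the Cantor measure, which gives mass $2^{-l}$ to each interval of level $l$. Let $\zeta$ be the probability measure giving mass $4^{-l}/2$ to the midpoint of each interval of level $l$, for every $l\ge0$.

**Lemma 3.6.** *Let $M\ge2$. Suppose that $\mu$ coincides on $J$ with $w\rho+\eta\zeta$, where $w,\eta>0$. Suppose also that $\varepsilon$ is uniform on $[-\frac14,\frac14]$ and independent of $X$. For a design-based rule, consider the conditions*

*(i) $J_2$ contains more than $K+M$ covariates;*

*(ii) each of $J_1,\dots,J_4$ contains at least $2M+1$ of the knots $t_0,\dots,t_K$, counted with multiplicity.*

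*Outside an event of probability at most $n\eta+2n^{-2}$, these conditions imply*
$$\int|\tilde r_n-r|^2d\mu\ge\frac{\eta}{512\,n^{14}\theta^2}.$$

*Proof.* Outside an event of probability $n\eta+n^{-2}$, all covariates in $J$ lie in the Cantor set, and no two share a Cantor interval of level $\lceil4\log_2n\rceil$. Assume this, together with (i) and (ii).

For a Cantor interval $[u,v]$ with midpoint $z$, put
$$q(x)=\frac{(x-u)(v-x)}{(v-u)^2}.$$
Then $q(z)=1/4$, while $0\le q\le\theta$ at every covariate in $[u,v]$. By (B2), $q=\sum_jq_jB_j$ on $[t_0,t_K)$.

By (i), there is a circuit whose points lie in $J_2$. By (ii), $J_2\subset(t_0,t_K)$. Its rows are therefore nonzero by (B1), and it has at least two points. Let $E$ be the component containing its hull. The endpoints of $E$ are distinct covariates.

We shall find a Cantor interval $[u,v]$ containing at least two covariates, with midpoint $z\in E$, and a spline $f$ such that
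$$f(z)=\tfrac14,\qquad|f(X_i)|\le\theta\quad\text{whenever }X_i\in E.\tag{3.8}$$

- *Suppose that $E\subseteq J_2$.* Take the smallest Cantor interval containing $E$. The endpoints of $E$ lie in different children, so $z\in E$. The spline $f=\sum_jq_jB_j$ satisfies (3.8).

- *Suppose that $E\not\subseteq J_2$.* Then $E$ contains the gap between $J_1$ and $J_2$, or the gap between $J_2$ and $J_3$. Take for $[u,v]$ the left child of $J$ in the first case, and $J$ in the second. Again $z\in E$.

  Let $t_l\le z<t_{l+1}$. By (ii), the knots $t_{l-2M},\dots,t_{l+2M+1}$ lie in $[u,v]$ and have indices between $0$ and $K$. By (B2), $q_j\ge0$ for $l-2M\le j\le l+M$. Put $f=\sum_{j=l-M}^lq_jB_j$. Then $f(z)=q(z)$, and $f$ vanishes outside $[t_{l-M},t_{l+M+1})$. On that interval only $B_{l-2M},\dots,B_{l+M}$ can be nonzero, so $0\le f\le q$ there. Thus (3.8) holds.

Let $c$ be the vector given by Lemma 3.5. From (3.8) we get $\sum_i|c_i|\ge1/(4\theta)$, and so $\max_i|c_i|\ge1/(4n\theta)$. Given the covariates and the knots, $\tilde r_n(z)=\sum_ic_iY_i$ therefore has a density bounded by $8n\theta$. Hence
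$$|\tilde r_n(z)-r(z)|\ge\frac1{16n^3\theta}$$
with conditional probability at least $1-n^{-2}$. Finally, $[u,v]$ has level less than $4\log_2n$, so $\mu(\{z\})\ge\eta n^{-8}/2$. ∎

*Proof of Theorem 3.4.* (a) Choose integers $n_1<n_2<\cdots$ such that $n_j\ge4^j$ and $\alpha_n\le4^{-j}$ for $n\ge n_j$. Put $\eta_j=2^{-j-1}n_{j+1}^{-2}$. Choose $\theta_j<1/3$ so small that
$$\eta_j\ge512\,j\,n_{j+1}^{14}\theta_j^2.$$
Take disjoint compact intervals $J^{(j)}\subset[0,1]$. Construct $\rho_j$ and $\zeta_j$ on $J^{(j)}$ with ratio $\theta_j$, and set
$$\mu=\sum_{j\ge1}\big((2^{-j}-\eta_j)\rho_j+\eta_j\zeta_j\big).$$

Let $n_j\le n<n_{j+1}$. The continuous part of $\mu$ gives each level-two interval of $J^{(j)}$ mass at least $2^{-j-3}\ge n^{-1/2}/8$. By Chernoff's bound and the Borel–Cantelli lemma, almost surely for all large $n$, each of these four intervals contains at least $2^{-j-4}n$ distinct covariates.

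For a regular rule and large $n$, we have $K+M\le(M+1)4^{-j}n$. Also, an interval containing at most $2M$ of the knots $t_0,\dots,t_K$ contains at most
$$(2M+1)\alpha_nn+2M\le(4M+1)4^{-j}n$$
distinct covariates. So (i) and (ii) hold for $J^{(j)}$, almost surely for all large $n$.

The exceptional probabilities in Lemma 3.6 are summable over $n$, because $\sum_jn_{j+1}^2\eta_j<\infty$. Almost surely, for all large $j$, the error is thus at least $j$ throughout $n_j\le n<n_{j+1}$.

(b) Take $J=[0,1]$, $\eta=n^{-2}$ and $\mu=(1-\eta)\rho+\eta\zeta$. Choose $\theta$ so small that the bound of Lemma 3.6 is at least one. Let $d$ be the least integer with $2^d\ge112M^2$. Let $r$ be a step function with $2^d-1$ jumps, equal to $1/4$ and $3/4$ alternately on the intervals of level $d$. Then $V(r)\le2^{d-1}\le112M^2$. Take the noise as in Lemma 3.6.

Condition (i) holds with probability tending to one. If (ii) also holds, the error is at least one outside the exceptional event of the lemma, whose probability tends to zero.

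If (ii) fails, some $J_a$ contains at most $4M$ knots, including the outer ones. At most $4M+(4M+1)M\le7M^2$ points then divide $J_a$ into intervals on each of which $\tilde r_n-1/2$ is nonnegative or nonpositive. Of the $2^{d-3}$ intervals of level $d-1$ in $J_a$, at least $2^{d-4}$ contain no dividing point. Each of these has a child on which $|\tilde r_n-r|\ge1/4$. The error is therefore at least
$$2^{d-4}\cdot(1-\eta)2^{-d}\cdot\frac1{16}=\frac{1-\eta}{256}.$$
In both cases, with probability tending to one, the error is at least $(1-\eta)/256$. ∎

## 4. Particular censorship models

In the following cases the censoring variables are independent of $(X,Y)$.

**4.1. Right censored case.** Here $Z=\min(Y,R)$ and $g(y)=\mathbf P(R\ge y)$. If $R$ has a Weibull law and $Y\ge0$ is unbounded, both boundedness assumptions of [11] fail. Theorem 3.1(a) still applies as soon as $\mathbf EY^2<\infty$. If $Y$ is bounded, Theorem 3.3 applies as well.

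**4.2. Mixed censored case.** Here $Z=\max(\min(Y,R),L)$. Under twice censoring, $g(y)=\mathbf P(L<y)\mathbf P(R\ge y)$. For Weibull variables $L$ and $R$, this tends to zero both at the origin and at infinity. Nevertheless, Theorem 3.1(a) covers every positive, square integrable response. It also covers double censoring, with $g(y)=\mathbf P(L\le y\le R)$, whenever $g(Y)>0$ a.s.

Three questions remain open here: the effect of estimating $g$, almost sure convergence for the ordinary quantile knots, and higher degrees with knots that depend on the responses.
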